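# Safe Depth-Limited Resolving in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time solvers for games with hidden information improve a *blueprint* strategy by searching a few moves ahead and reading stored values at a depth limit. For three or more players, Li and Huang bounded how much an update can raise the *best-response gap*, provided that one player resolves and best responses are computed to the end of the game. They named the depth-limited case as their main open problem. We remove both restrictions. Our certificate covers any set of simultaneous resolvers and never visits a history below the limit. It reads offline tables of best-response values instead, and it is sound for tables of any size. We also determine what accuracy costs. With $k$ resolvers of $m$ private types each, put $d=k(m-1)$. In every game, tables with $(Cd^7/\varepsilon)^{d/2}$ entries recover all full-depth margins of all updates within $\varepsilon$. When the types are independent, which always holds for one resolver, $(Ck/\varepsilon)^{d/2}$ entries suffice. Conversely, every depth-limited certificate of this accuracy needs $(ck/\varepsilon)^{d/2}$ stored bits, even in constant-sum games with an exact equilibrium as the blueprint. The constants $c$ and $C$ are absolute.

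## 1 Introduction

Large imperfect-information games are played by computing a blueprint offline and *resolving* the subgame that play reaches. In two-player zero-sum games, resolving can be made safe (Burch et al., 2014; Brown and Sandholm, 2017). Early subgames are almost as large as the whole game, so practical solvers stop at a depth limit (Moravčík et al., 2017; Brown et al., 2018). The six-player system Pluribus does the same (Brown and Sandholm, 2019).

Li and Huang (2026) proved a safety theorem for independent players. When one resolver $i$ changes the blueprint $\sigma^0$ to $\sigma^1$ inside a subgame, the best-response gap rises by at most the sum of an activation term, a structural tax, the opponents' margin deficits $M_j$, and a solve error. Their sharper direct form is $\max(-g_i,\max_{j\ne i}[M_j-g_j])$, where $g_p$ is player $p$'s change in payoff.

Computing $M_j$ takes a best response down to the terminals, and ordinary leaf values cannot replace it. An update changes what the resolver's actions reveal, and an opponent may use that information only after the limit (Example 1). Nor can the certificates of different resolvers be combined (Example 2).

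We store best-response values at selected beliefs on the depth limit. One linear program (LP) per leaf set turns them into an upper estimate $\bar M_p$ of each deficit. Theorem 1 gives, for any set of resolvers,
$$\mathrm{Gap}(\sigma^1)\le \mathrm{Gap}(\sigma^0)+\max_p\,[\bar M_p-g_p].$$
Soundness follows from convexity. The main work is to find how much must be stored for this bound to be nearly as good as the full-depth one on every update.

Our contributions:

- We prove a safety theorem for depth-limited resolving by any set of players (Theorem 1). With one resolver and no limit, it recovers the bound of Li and Huang.
- We bound the table size for accuracy $\varepsilon$. The exponent is $k(m-1)/2$, although beliefs range over $m^k$ type profiles. The size does not depend on the game below the limit or on the players who do not resolve.
- We prove two optimality results. No smaller margin estimates follow from the same data (Proposition 1). For independent types, no encoding improves our storage bound beyond the constant in the base and one factor $\log(2/\varepsilon)$ (Theorem 2).

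Section 3 sets up the model, and Section 4 states the theorem after two small examples. Section 5 proves soundness and treats tightness. The appendices contain the size bounds and the extension to repeated resolving.

## 2 Related Work

**Safe and depth-limited resolving.** Safety through entry values goes back to Burch et al. (2014). Brown et al. (2018) let the opponent choose among continuation strategies at the limit. Their two-player zero-sum guarantee uses the values of all pure continuations. Kovařík et al. (2023) study value functions for the same class of games, and Ling and Fang (2022) resolve correlation plans in two-player general-sum games. The closest work is Li and Huang (2026). We use their argument for passing from margins to the gap.

**Upper bounds on best-response values.** Interpolating a convex value function from stored beliefs is standard in partially observable planning (Hauskrecht, 2000; Smith and Simmons, 2004; Horák et al., 2017), and our LP is such an interpolation. Ganzfried (2027) brackets a multiplayer best response by searching from a given belief. Our tables must instead serve all updates at once.

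**Polytope approximation.** For one resolver, the beliefs form a simplex, and the rate $\varepsilon^{-(m-1)/2}$ is the classical one for convex functions (Dudley, 1974; Bronshtein, 1976; Naszódi et al., 2020). For several resolvers, the beliefs form a non-convex set, and applying those results to the surrounding simplex gives the exponent $(m^k-1)/2$. Our greedy construction follows adaptive schemes for convex bodies (Kamenev, 1992), but it needs a different count.

**Identification codes.** One step of our lower bound constructs a deterministic identification code. Its layered projection tests are an idea of Colomer et al. (2026a,b). We prove the version we need, with constants uniform in $k$ and $m$, using random ball partitions (Charikar et al., 1998). We then refine it with a proper scoring rule (Savage, 1971).

## 3 Preliminaries

Let $G$ be a finite $n$-player extensive-form game with perfect recall and payoffs scaled to $[0,1]$. A history $h$ has chance reach $c(h)$, reach $\pi_p^\sigma(h)$ for player $p$, and joint reach $\pi_{-p}^\sigma(h)$ for the other players. Put
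$$A_p(\sigma):=\max_\tau u_p(\tau,\sigma_{-p})-u_p(\sigma),\qquad \mathrm{Gap}(\sigma):=\max_pA_p(\sigma),\qquad g_p:=u_p(\sigma^1)-u_p(\sigma^0).$$
We write $\mathrm{TV}$ for total variation distance and $|r|$ for the sum of a nonnegative vector. All constants in $O(\cdot)$ are absolute.

**Subgames with a depth limit.** A *cut* is a set of histories, none preceding another, that is partitioned into *blocks* for each player. It is *regular* if two conditions hold for each $p$. First, $p$'s own sequence of information sets and actions is the same throughout each of its blocks. Second, every information set of $p$ with a history at or below the cut lies wholly at or below one block of $p$.

**Assumption 1 (Regularity).** The entry cut $E$ and the depth limit $F$ are regular. Each block of $F$ lies at or below one block of $E$ of the same player.

Blocks of $E$ are *entry sets* $\iota$, and blocks of $F$ are *leaf sets* $J$. The subgame $S$ consists of the histories at or below $E$. Removing those at or below $F$ leaves the *window*. The case $F=\emptyset$ is the setting of Li and Huang.

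**Updates.** A set $R$ of players resolves. Each $i\in R$ has a finite list of stored continuation strategies below $F$, including the blueprint's. In an *update* $\sigma^1$, each resolver plays arbitrarily in the window. At each of its leaf sets $I$, it privately draws a stored continuation $\kappa$ with a chosen probability $\mu_i(\kappa\mid I)$. All other play follows $\sigma^0$. By Kuhn's theorem, this defines a behavioral profile.

The *ordinary leaf values* are the expected payoffs at each $h\in F$ under each combination of stored continuations. Together with the window and the entry reaches, they determine every $g_p$.

**Margins.** An entry set of $p$ has mass $W_p(\iota):=\sum_{e\in\iota}c(e)\pi_{-p}^{\sigma^0}(e)$ and subgame best-response value
$$\mathrm{SBV}_p(\iota;\sigma):=\max_\tau\sum_{e\in\iota}c(e)\,\pi_{-p}^{\sigma^0}(e)\;\mathbb E[u_p\mid e,\tau,\sigma_{-p}].\tag{1}$$

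**Definition 1 (Margin deficit).** Fix reference values $\mathrm{ref}_p(\iota)\le\mathrm{SBV}_p(\iota;\sigma^0)$. The deficit of $p$ is
$$M_p:=\sum_\iota\big(\mathrm{SBV}_p(\iota;\sigma^1)-\mathrm{ref}_p(\iota)\big)_+,$$
except that $M_p:=0$ when $R=\{p\}$. The *full-depth bound* is $B_{\rm full}:=\max_p[M_p-g_p]$.

Li and Huang take as reference the value of following the blueprint. With that choice and one resolver, $B_{\rm full}$ is their direct form.

**Leaf beliefs.** Fix a leaf set $J$ of player $p$. A *type* of a resolver $i\ne p$ is a pair $t_i=(I,\kappa)$, where $I$ is a leaf set of $i$ that meets $J$ and $\kappa$ is a stored continuation. Let $m_i$ count these types, and put
$$k:=|R\setminus\{p\}|,\qquad d:=\sum_{i\in R\setminus\{p\}}(m_i-1).$$
For a type profile $t$, let $q(t)$ be the sum of $c(h)\prod_{l\notin R\cup\{p\}}\pi_l^{\sigma^0}(h)$ over the $h\in J$ that lie in all leaf sets named by $t$. The update gives $J$ the *range*
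$$r_J(t):=q(t)\prod_{i\in R\setminus\{p\}}x_i(t_i),\qquad x_i(I,\kappa):=\pi_i^{\sigma^1}(I)\,\mu_i(\kappa\mid I).$$
A *belief* at $J$ is any distribution proportional to $q(t)\prod_ix_i(t_i)$ for some vectors $x_i\ge0$. The types at $J$ are *independent* if $q$ is a product. This is automatic when $k=1$.

For a strategy $\tau$ of $p$ below $J$, let $w_\tau(t)\in[0,1]$ be $p$'s expected payoff given $t$. Here $h$ is drawn in proportion to its term in $q(t)$, and $w_\tau(t):=0$ if $q(t)=0$. The leaf best-response value is $V_J(r):=\max_\tau\langle r,w_\tau\rangle$.

## 4 Main Theorem and How to Read It

We first define the certificate and show on two small games why it is needed.

**Leaf tables.** A *table* at $J$ is a finite list of beliefs $P_s$ with numbers $v_s\ge V_J(P_s)$. It defines the LP
$$U_J(r):=\max\{\langle r,w\rangle:\ 0\le w\le1,\ \langle P_s,w\rangle\le v_s\text{ for all }s\}.\tag{2}$$
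The table is *$\varepsilon$-accurate* if $U_J(P)\le V_J(P)+\varepsilon$ for every belief $P$.

**The certificate.** Fix an entry set $\iota$ of $p$ and a strategy $\tau$ of $p$ in the window. Let $\mathrm{win}(\tau)$ be the part of the sum in (1), with $\sigma=\sigma^1$, that comes from terminals in the window. Let $\tau(J)$ be the product of $\tau$'s action probabilities from $\iota$ to a leaf set $J$ below it. Put
$$\overline{\mathrm{SBV}}_p(\iota):=\max_\tau\Big[\mathrm{win}(\tau)+\sum_J\tau(J)\,U_J(r_J)\Big].\tag{3}$$
Define $\bar M_p$ as in Definition 1 with $\overline{\mathrm{SBV}}_p(\iota)$ in place of $\mathrm{SBV}_p(\iota;\sigma^1)$. The *depth-limited bound* is $B_{\rm lim}:=\max_p[\bar M_p-g_p]$.

**Example 1 (Ordinary leaf values miss revealed information).** Resolver $i$ sees a fair bit and publicly announces a bit. Below the limit, $j$ either passes for $1/2$ or guesses the hidden bit, earning $1$ if correct and $0$ otherwise. The resolver earns $0$, and a third player earns $1-u_j$. Uniform announcements and passing form an equilibrium.

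Let the update announce the truth with probability $1/2+\delta$. No ordinary leaf value changes, yet the gap becomes $\delta$. The table holding only the uniform belief, with value $1/2$, gives exactly $\bar M_j=\delta$.

**Example 2 (Separate certificates do not combine).** Take two such resolvers, and let $j$ guess the parity of their bits. If either one alone becomes truthful, its full-depth bound is $0$. If both do, the gap rises by $1/2$.

**Theorem 1 (Safety of depth-limited multiplayer resolving).** *There is an absolute constant $C$ such that the following holds under Assumption 1, for every blueprint, every set of resolvers, and every $\varepsilon\in(0,1]$.*

*(i) For any tables and any update, $A_p(\sigma^1)-A_p(\sigma^0)\le\bar M_p-g_p$ for all $p$. Hence*
$$\mathrm{Gap}(\sigma^1)-\mathrm{Gap}(\sigma^0)\le B_{\rm lim}.$$

*(ii) If the tables are $\varepsilon$-accurate, then for every update, player, and entry set,*
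$$\mathrm{SBV}_p(\iota;\sigma^1)\le\overline{\mathrm{SBV}}_p(\iota)\le\mathrm{SBV}_p(\iota;\sigma^1)+\varepsilon W_p(\iota).$$

*(iii) Every leaf set with $d\ge1$ has an $\varepsilon$-accurate table with at most $(Cd^7/\varepsilon)^{d/2}$ entries. If its types are independent, $(Ck/\varepsilon)^{d/2}$ entries of $O(d\log(2d/\varepsilon))$ bits each suffice. If $d=0$, one entry suffices.*

By part (i), a poor table can cause a safe update to be rejected, but it cannot hide harm. Parts (ii) and (iii) control such rejections. In poker, where betting is public, each player has a strategy with own reach $1$ on all of $E$. Then $\sum_\iota W_p(\iota)\le1$, and accurate tables give
$$B_{\rm full}\le B_{\rm lim}\le B_{\rm full}+\varepsilon$$
for all updates at once, however many leaf sets there are.

**Corollary 1 (Four-term form).** *Let $R=\{i\}$, with the reference values of Li and Huang. With their activation term $A_i^S$, solve error $\varepsilon_i=A_i^S-g_i$, and tax $\Theta$,*
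$$\mathrm{Gap}(\sigma^1)-\mathrm{Gap}(\sigma^0)\le\max\Big(\varepsilon_i,\ A_i^S-\varepsilon_i+\sum_{j\ne i}\bar M_j+\Theta\Big).$$

*Proof.* They show that $|\sum_pg_p|\le\Theta$ (their Lemma 2) and $g_l\le M_l$ for $l\ne i$ (their Step S5). Also $M_l\le\bar M_l$, as shown in Section 5. Hence $-g_j\le g_i+\sum_{l\ne i,j}\bar M_l+\Theta$ for $j\ne i$, while $-g_i\le\varepsilon_i$. Apply part (i). ∎

For $F=\emptyset$ we have $\bar M_j=M_j$, and this is their main bound.

**Corollary 2 (One number per leaf set).** *If the table contains a belief $P^0$, such as the blueprint's, with its exact value, then for $r\neq0$,*
$$U_J(r)\le|r|\,\big[V_J(P^0)+\mathrm{TV}(r/|r|,P^0)\big].$$

*Proof.* For distributions $P,P^0$ and $0\le w\le1$, we have $\langle P-P^0,w\rangle\le\mathrm{TV}(P,P^0)$. ∎

**Scope.** Simultaneous updates are certified jointly, so the checker must know all of them. The tables do not depend on how the resolvers play above $F$. They therefore remain usable after earlier resolves (Appendix C).

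**Cost.** Online, the certificate takes one LP per leaf set and one backward pass over the window per player. The tables are built offline from best responses below $F$. We bound their size, but do not optimize the time needed to build them.

## 5 Proof of the Main Theorem and Tightness

The proof first reduces the margins to the leaf values $V_J$. It then builds each table greedily and bounds the number of steps.

**From leaves to the gap.**

**Lemma 1 (Window decomposition).** *Replacing $U_J$ by $V_J$ in (3) gives $\mathrm{SBV}_p(\iota;\sigma^1)$. Moreover, $\sum_J\tau(J)|r_J|\le W_p(\iota)$ for every $\tau$.*

*Proof.* Player $p$'s own reach is constant on $J$. So the terminals at or below $J$ contribute $\tau(J)\langle r_J,w_\tau\rangle$ to (1). No information set of $p$ lies below two leaf sets or crosses $F$. The continuations can therefore be maximized separately, which proves the first claim.

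Summing out the draws gives $|r_J|=\sum_{h\in J}c(h)\pi_{-p}^{\sigma^1}(h)$. Thus $\tau(J)|r_J|$ is the part of the entry mass that arrives at $J$. A play meets $F$ at most once, which proves the second claim. ∎

*Proof of Theorem 1(i) and (ii).* Every $w_\tau$ is feasible in (2), so $U_J\ge V_J$. By Lemma 1, $\overline{\mathrm{SBV}}_p(\iota)\ge\mathrm{SBV}_p(\iota;\sigma^1)$ and $\bar M_p\ge M_p$ for any tables. For accurate tables, homogeneity gives $U_J(r_J)\le V_J(r_J)+\varepsilon|r_J|$. Lemma 1 then yields (ii).

For (i), decompose at $E$ in the same way. For $\sigma\in\{\sigma^0,\sigma^1\}$,
$$\max_\tau u_p(\tau,\sigma_{-p})=\max_\tau\Big[\mathrm{out}(\tau)+\sum_\iota\pi_p^\tau(\iota)\,\mathrm{SBV}_p(\iota;\sigma)\Big].$$
The contribution $\mathrm{out}(\tau)$ of terminals outside $S$ is the same for both profiles. Since $0\le\pi_p^\tau(\iota)\le1$ and $\mathrm{ref}_p(\iota)\le\mathrm{SBV}_p(\iota;\sigma^0)$, the best-response value rises by at most $M_p$. If $R=\{p\}$, it does not change. Subtract $g_p$ and take the maximum over players. ∎

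**The greedy table.** Fix $J$ with $q\ne0$ and drop the subscript. (If $q=0$, the range is always zero and no table is needed.) Let $T$ be the support of $q$. Let $X$ be a finite set of beliefs, all positive on $T$, such that every belief is within $\varepsilon/8$ of $X$ in total variation. Such a set exists because the beliefs with all $x_i>0$ are dense among beliefs and the simplex is totally bounded.

**Lemma 2 (Separation).** *There is an $\varepsilon$-accurate table with beliefs $P_1,\dots,P_N\in X$ and values that are multiples of $\varepsilon/4$, together with distributions $Q_1,\dots,Q_N$ on $T$, such that $Q_s\le3P_s$, $Q_s(t)=0$ whenever $P_s(t)<\varepsilon/(32|T|)$, and*
$$\langle Q_s-Q_{s'},\ \log P_s-\log P_{s'}\rangle>\varepsilon/4\qquad(s\ne s').\tag{4}$$

*Proof.* Let $\bar V$ be $V$ rounded up to a multiple of $\varepsilon/4$. Start with the empty table. At step $s$, maximize $\langle P,w\rangle-\bar V(P)$ over $P\in X$ and over the $w$ currently feasible in (2). Call a maximizer $(P_s,w_s)$ and the maximum $e_s$. Stop if $e_s\le\varepsilon/2$, and otherwise add $(P_s,\bar V(P_s))$.

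No belief is added twice, so the process stops. At that point $U\le V+3\varepsilon/4$ on $X$. Both $U$ and $V$ are $1$-Lipschitz in total variation, so the table is $\varepsilon$-accurate.

For $s<s'$, feasibility gives $\langle P_s,w_{s'}\rangle\le\bar V(P_s)$. Maximality at step $s$ gives $\langle P_{s'},w_s\rangle\le\bar V(P_{s'})+e_s$. Therefore
$$\langle P_s-P_{s'},\,w_s-w_{s'}\rangle\ge e_s+(e_{s'}-e_s)>\varepsilon/2.\tag{5}$$

Put $\tilde w_s:=1+w_s-\langle P_s,w_s\rangle\in[0,2]^T$, so that $P_s\tilde w_s$ is a distribution. Condition it on $\{t:P_s(t)\ge\varepsilon/(32|T|)\}$ to obtain $Q_s$. This event has probability $z_s\ge1-\varepsilon/16$, so $Q_s\le3P_s$. For any $s'$, Jensen's inequality gives
$$\begin{aligned}\langle P_s-P_{s'},w_s\rangle&=1-\langle P_{s'},\tilde w_s\rangle\le-\log\big(z_s\,\mathbb E_{Q_s}[P_{s'}/P_s]\big)\\&\le\varepsilon/8+\langle Q_s,\log P_s-\log P_{s'}\rangle.\end{aligned}$$
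Add the same inequality with $s$ and $s'$ exchanged, and use (5). ∎

The logarithm is what lowers the dimension. The function $\log P_s-\log P_{s'}$ is a sum of functions of single types, whatever $q$ is. So (4) involves only the marginals of the $Q_s$, which have $d$ free coordinates. Appendix A bounds the length of any sequence satisfying (4), which proves part (iii).

**Tightness.** The first result says that the LP uses all the information in the tables.

**Proposition 1 (The estimates are attained).** *For any tables, there is a game $G'$ that differs from $G$ only from $F$ downward, has the same ordinary leaf values, and admits the same tables. In $G'$, $\mathrm{SBV}_p(\iota;\sigma^1)=\overline{\mathrm{SBV}}_p(\iota)$ for all updates, players, and entry sets.*

*Proof.* At $F$, let all players move simultaneously, each knowing only its own leaf set $J$. A player chooses either a stored continuation (the blueprint's, for a non-resolver) or a vertex $w$ of the feasible region of (2) at $J$.

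If nobody chooses a vertex, pay the ordinary leaf values. If only $p$ does, pay $w(t)$ to $p$, where $t$ is the other resolvers' type profile. All remaining payoffs are $0$. Every payoff vector available to $p$ is feasible in (2), and every vertex is available. Hence the leaf best-response value of each range $r_J$ in $G'$ is $U_J(r_J)$, and that of each stored $P_s$ is $U_J(P_s)\le v_s$. Apply Lemma 1. ∎

The second result covers arbitrary encodings. A *depth-limited test* stores a bit string, computed from the whole game and the blueprint before the update is known. It then accepts or rejects using that string, the update, the game above $F$, and the ordinary leaf values. Its running time is unrestricted.

**Theorem 2 (Storage lower bound).** *There is an absolute $c>0$ such that, for all $k\ge1$, $m\ge2$, and $0<\varepsilon\le1/16$, some family of constant-sum games with $k+2$ players has the following properties.*

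- *There are $k$ resolvers with $m$ independent types each, and the blueprint is a Nash equilibrium.*
- *Any depth-limited test that accepts all updates with $B_{\rm full}=0$ and rejects all updates raising the gap by at least $\varepsilon$ needs $(ck/\varepsilon)^{k(m-1)/2}$ bits of storage.*

*The bound also holds for randomized tests that err with probability at most $1/3$ on each such update.*

The proof is in Appendix B. These games have at most $2^{d+1}$ leaf sets with $q\neq0$. So Theorem 1, at accuracy $\varepsilon/2$, gives a correct test with $(C'k/\varepsilon)^{d/2}\log(2/\varepsilon)$ bits, for an absolute $C'$. Both the exponent and the factor $k$ in the base are therefore optimal. For binary types and fixed $\varepsilon$, the storage needed is $k^{k/2}e^{O(k)}$, far more than the $2^k$ type profiles.

## 6 Conclusion

Multiplayer resolving can be certified from the search window and offline leaf tables, for any set of simultaneous resolvers. One number per leaf set already gives a sound bound. Matching the full-depth bound within $\varepsilon$ costs storage $(\Theta(k)/\varepsilon)^{d/2}$ for independent types, up to a logarithmic factor. Exponential growth in the number of types is thus unavoidable in the worst case. Correlation leaves the exponent $d/2$ unchanged, but we have not determined the best base in that case.

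## References

- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- N. Brown and T. Sandholm. Safe and nested subgame solving for imperfect-information games. *NeurIPS*, 2017.
- N. Brown and T. Sandholm. Superhuman AI for multiplayer poker. *Science*, 2019.
- N. Brown, T. Sandholm, and B. Amos. Depth-limited solving for imperfect-information games. *NeurIPS*, 2018.
- N. Burch, M. Johanson, and M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.
- M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
- P. Colomer, C. Deppe, H. Boche, and A. Winter. Optimal codes for deterministic identification over Gaussian channels: closing the capacity gap. arXiv:2604.11782, 2026a.
- P. Colomer, C. Deppe, H. Boche, and A. Winter. Deterministic identification for Bernoulli channels and related channels with continuous input. arXiv:2605.05168, 2026b.
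- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- S. Ganzfried. Certified best-response search in multiplayer imperfect-information stochastic games. arXiv:2612.49536, 2027.
- M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 2000.
- K. Horák, B. Bošanský, and M. Pěchouček. Heuristic search value iteration for one-sided partially observable stochastic games. *AAAI*, 2017.
- G. K. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Comput. Math. Math. Phys.*, 1992.
- V. Kovařík, D. Seitz, V. Lisý, J. Rudolf, S. Sun, and K. Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. *Artificial Intelligence*, 2023.
- B. Li and L. Huang. Safe subgame resolving in multiplayer games. arXiv:2611.25981, 2026.
- C. K. Ling and F. Fang. Safe subgame resolving for extensive form correlated equilibrium. *AAAI*, 2022.
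- M. Moravčík et al. DeepStack: expert-level artificial intelligence in heads-up no-limit poker. *Science*, 2017.
- M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.*, 2020.
- R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
- L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. *UAI*, 2004.

## A Proof of the Table Bounds

This appendix proves Theorem 1(iii). Discard types that do not occur in $T$, and then resolvers with a single type. This can only lower $k$ and $d$. If $d=0$, there is one belief, and we store its exact value. Otherwise $\sum_im_i\le2d$ and $|T|\le2^d$. Put $\eta:=\varepsilon/(4d)$.

### A.1 Cells

Call a subset of the plane a *cell* if any two of its points satisfy $(\theta-\theta')(\nu-\nu')\le\eta$.

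**Lemma 3.** *An axis-parallel rectangle with sides $\alpha,\beta>0$ splits into $\lceil\sqrt{\alpha\beta/\eta}\,\rceil$ cells.*

*Proof.* The quantity $\theta/\alpha+\nu/\beta$ ranges over an interval of length $2$. Divide that interval into $h$ equal parts. Two points in the same part have
$$\Delta\theta\,\Delta\nu\le\frac{\alpha\beta}4\Big(\frac{\Delta\theta}\alpha+\frac{\Delta\nu}\beta\Big)^2\le\frac{\alpha\beta}{h^2}.\qquad∎$$

In both cases below, we sort the indices of Lemma 2 into groups. Within a group, each index receives at most $d$ points of the plane, and the left side of (4) becomes the sum of the corresponding products $\Delta\theta\,\Delta\nu$. One of these products must exceed $\eta$. Hence **distinct indices in a group have distinct lists of cells.**

### A.2 Independent Types

**Step I1 (the net).** The beliefs are now the product distributions $\bigotimes_ix_i$. Put $K:=\lceil16d/\varepsilon\rceil\le17d/\varepsilon$. Let $X$ consist of the products whose factors have entries that are positive multiples of $1/K$.

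Given a distribution $x_i$, there is such a factor $x_i'$ with $Kx_i'(a)\ge1+\lfloor(K-m_i)x_i(a)\rfloor$ for all $a$, because the right sides sum to at most $K$. Then $x_i'\ge(1-m_i/K)x_i$, so $\mathrm{TV}(x_i,x_i')\le m_i/K$. Summing over $i$ shows that $X$ is $\varepsilon/8$-dense. An entry of the table takes $O(d\log(2d/\varepsilon))$ bits.

**Step I2 (groups).** Write $P_s=\bigotimes_ix_i$. Let $a_i^*$ be a most likely type of $x_i$, and let $\beta_i$ be the power of two in $[x_i(a_i^*),2x_i(a_i^*))$. Group the indices by all pairs $(a_i^*,\beta_i)$. Since $1/m_i\le\beta_i\le1$, there are at most $\prod_im_i^2\le4^d$ groups.

Put $y_{ia}:=\beta_ix_i(a)/x_i(a_i^*)$ and $\nu_{ia}:=Q_s(t_i=a)$. Within a group, $\sum_a\Delta\nu_{ia}=0$ and $\Delta\log y_{ia_i^*}=0$. The left side of (4) is therefore
$$\sum_i\sum_{a\ne a_i^*}\Delta\log y_{ia}\;\Delta\nu_{ia}.$$
The $d$ points $(\log y_{ia},\nu_{ia})$ satisfy $y_{ia}\ge1/K$, $\ 0\le\nu_{ia}\le3y_{ia}$, and $\sum y_{ia}\le2k$.

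**Step I3 (counting).** For $j\ge0$, the points with $4^j\le Ky<4^{j+1}$ lie in a rectangle with sides $\log4$ and $12\cdot4^j/K$. By Lemma 3, it splits into at most $3\cdot2^j$ cells. Number all cells $1,2,\dots$ in order of increasing $j$. The cell of a point then has number at most $6\sqrt{Ky}$.

By Cauchy–Schwarz, the $d$ cell numbers of an index sum to at most
$$6\sqrt{2Kdk}\le Y:=35\,d\sqrt{k/\varepsilon}.$$
There are $\binom{\lfloor Y\rfloor}{d}\le(eY/d)^d$ lists of $d$ positive integers with sum at most $Y$. Hence $N\le(140e)^d(k/\varepsilon)^{d/2}$. ∎

### A.3 Arbitrary Correlation

Put $\ell_s:=-\log P_s\ge0$. Let $\mathsf A$ be the $0/1$ matrix that maps a measure on $T$ to its marginals. Its rank is at most $d+1$, and $\ell_s+\log q$ lies in its row space. We replace each $Q_s$ by a sparse distribution with the same marginals.

**Step G1 (sparse representatives).** Enumerate $T$ as $t^1,t^2,\dots$. Order vectors $Q\in\mathbb R^T$ lexicographically by $(\langle-\log q,Q\rangle,Q(t^1),Q(t^2),\dots)$. Call $Q\ge0$ *least* if it comes first among the nonnegative vectors with its marginals. Let $Q_s^*$ be the least vector with the marginals of $Q_s$.

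By the row-space property, $Q_s^*$ minimizes $\langle\ell_s,\cdot\rangle$ among these vectors, and (4) holds with $Q^*$ in place of $Q$.

**Step G2 (few supports occur).** A vector $Q\ge0$ is least exactly when no $g\in\ker\mathsf A$ that precedes $0$ is nonnegative outside the support of $Q$. This condition depends only on the support.

Let $B$ be the support of some $Q_s^*$. No nonzero $g\in\ker\mathsf A$ is supported in $B$, since one of $\pm g$ precedes $0$. Hence $|B|\le d+1$. The indicator $\mathbf 1_B$ is also least, so $\mathsf A\mathbf 1_B$ determines $B$. That vector is determined by $|B|$ and $d$ of its entries, all in $\{0,\dots,d+1\}$. So at most $(d+2)^{d+1}$ supports occur.

**Step G3 (unlikely profiles get little mass).** Fix $s$, drop the subscript, and put $D:=(d+2)!$. We claim that every $a$ in the support of $Q^*$ satisfies
$$\ell(a)\,Q^*(a)\le3d,\qquad Q^*(a)\le3D\,2^de^{-\ell(a)/D},\qquad\ell(a)\le D\log(2^{d+5}/\varepsilon).\tag{6}$$
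The first bound follows from $\langle\ell,Q^*\rangle\le\langle\ell,Q\rangle\le3\langle\ell,P\rangle\le3\log|T|$.

For the others, recall that a *circuit* is a nonzero vector of $\ker\mathsf A$ with minimal support. Every vector of $\ker\mathsf A$ is a sum of circuits whose nonzero entries have the same signs as its own (Rockafellar, 1969). Decompose $Q^*-Q$ in this way. A circuit $g$ has at most $d+2$ nonzero entries. By Cramer's rule, they are proportional to integers of absolute value at most $(d+1)!$. Thus $\|g\|_1\le D|g(t)|$ whenever $g(t)\ne0$.

For each circuit $g$ in the sum, $Q^*-g\ge0$, so optimality gives $\langle\ell,g\rangle\le0$. Suppose $g(a)>0$. The entries of $g$ sum to zero, so some are negative. Let $t_g$ maximize $\ell$ over those. Then
$$g(a)\ell(a)\le\|g\|_1\,\ell(t_g)\le D\,g(a)\,\ell(t_g).$$
So $t_g\in H\setminus\{a\}$, where $H:=\{t:\ell(t)\ge\ell(a)/D\}$. Also $g(a)\le D|g(t_g)|$. At each $t$, the negative entries of all the circuits have total absolute value at most $Q(t)$. Summing over circuits gives
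$$Q^*(a)\le Q(a)+D\,Q(H\setminus\{a\})\le D\,Q(H).$$
By Lemma 2, $Q(H)\le3\cdot2^de^{-\ell(a)/D}$, and $Q(H)=0$ if $\ell(a)/D>\log(32|T|/\varepsilon)$. This proves (6).

**Step G4 (counting).** Group the indices by the support $B$ and by a minimizer $a^*$ of $\ell_s$ on $B$. There are at most $(d+2)^{d+2}=O(d)^d$ groups. For $a\in B\setminus\{a^*\}$, put $y_a:=\ell_s(a)-\ell_s(a^*)$ and use the point $(-y_a,Q_s^*(a))$. The $Q_s^*$ have total mass one, so the left side of (4) has the form required in A.1. Since $0\le y_a\le\ell_s(a)$, the bounds (6) hold with $y_a$ in place of $\ell(a)$.

Cover the points with $y\le1$ by a unit square. For $j\ge0$, cover those with $2^j<y\le2^{j+1}$ by one rectangle. By (6) and $e^{-x}\le x^{-2}$, its area can be taken to be at most
$$\min\big(3d,\ 3\cdot2^dD^3\,2^{-j}\big).$$
Since $\log(2^dD^3)=O(d\log2d)$, the square roots of these areas sum to $O(d^{3/2}\log2d)$. The last bound in (6) leaves $O(d\log2d+\log(2/\varepsilon))$ rectangles. Lemma 3 therefore gives $O(d^2\log(2d)/\sqrt\varepsilon)$ cells in all. Hence
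$$N\le O(d)^d\cdot O\big(d^2\log(2d)/\sqrt\varepsilon\big)^d\le(Cd^7/\varepsilon)^{d/2}.\qquad∎$$

## B Construction Details for the Lower Bound

This appendix proves Theorem 2. Put $b:=m-1$ and $d:=kb$. We construct many beliefs that each call for a different continuation, and then embed them in a game.

**Lemma 4.** *There is an absolute $c>0$ such that, for $0<\varepsilon\le1/16$, there are $N\ge(ck/\varepsilon)^{d/2}$ product distributions $P_s$ on $\{0,\dots,b\}^k$ and functions $w_s$ with values in $[1/8,7/8]$ satisfying*
$$\langle P_s,w_s\rangle\ge\langle P_s,w_{s'}\rangle+2\varepsilon\qquad(s\ne s').$$

### B.1 Proof of Lemma 4

**Step L1 (coordinates).** Give $\mathbb R^{k\times b}$ the inner product $(v,v'):=b^{-1}\sum_{i,a}v_{ia}v'_{ia}$ and its norm $\|\cdot\|$. For $\theta\in[0,2]^d$, let $P_\theta$ be the product distribution with
$$P_\theta(t_i=a)=\frac{1+\theta_{ia}}{6b}\qquad(1\le a\le b)$$
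and the remaining mass on $0$. Put $Z_v(t):=6\sum_iv_{i,t_i}$, where $v_{i0}:=0$. Then
$$\mathbb E_\theta Z_v=(v,\mathbf 1+\theta),\qquad\mathrm{Var}_\theta Z_v\le18\|v\|^2.\tag{7}$$

A ball of radius $\delta$ has volume at most $(\delta\sqrt{2\pi e/k})^d$. By taking a maximal separated set, a cube of side $\lambda$ therefore contains at least $(\lambda\sqrt k/(5\delta))^d$ points at pairwise distances greater than $\delta$.

**Step L2 (a coarse set).** We find $\mathcal C\subset[0,1]^d$ with $|\mathcal C|\ge(c_1k)^{d/2}$, for an absolute $c_1>0$. Each $\theta\in\mathcal C$ comes with vectors $v_1(\theta),\dots,v_L(\theta)$ of norm at most $1$, such that for every other $\theta'\in\mathcal C$,
$$(v_l(\theta),\theta-\theta')\ge100\cdot2^l\quad\text{for some }l.\tag{8}$$

Put $\rho_l:=6400\cdot8^l$ and $\gamma_l:=6400\cdot4^l$. Let $L\ge1$ be least with $\rho_L\ge\sqrt k$. Start from at least $(\sqrt k/(5\gamma_0))^d$ points of $[0,1]^d$ at pairwise distances greater than $\gamma_0$. We assign each point a center $o_l(\theta)$ at each level, with $o_0(\theta):=\theta$ and $o_L(\theta):=0$.

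For each $0<l<L$ independently, draw an infinite sequence of independent uniform points from a box containing the $(\rho_l+\gamma_l)$-neighborhood of the cube. Let $o_l(\theta)$ be the first one within distance $\rho_l+\gamma_l$ of $\theta$. Discard $\theta$ unless $\|\theta-o_l(\theta)\|\le\rho_l$. A point survives all levels with probability $\prod_l(1+2^{-l})^{-d}\ge e^{-d}$. Fix an outcome in which at least this fraction survives.

Two survivors with different centers at level $l$ are more than $\gamma_l$ apart. For $l=0$, this holds by the choice of points. For $l>0$, the earlier center is within $\rho_l$ of one point and farther than $\rho_l+\gamma_l$ from the other.

Sort the survivors by the integers $\lfloor\|\theta-o_l(\theta)\|^2\rfloor$ for $1\le l\le L$. There are at most $(\rho_L^2+1)^L=e^{O(1+\log^2k)}\le e^{O(d)}$ classes. Let $\mathcal C$ be a largest class, and put $v_l(\theta):=(\theta-o_l(\theta))/\rho_l$.

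For $\theta\ne\theta'$ in $\mathcal C$, take the least $l$ at which they have a common center $o$. Then $\|\theta-\theta'\|>\gamma_{l-1}$, so
$$(v_l(\theta),\theta-\theta')=\frac{\|\theta-\theta'\|^2+\|\theta-o\|^2-\|\theta'-o\|^2}{2\rho_l}\ge\frac{\gamma_{l-1}^2-1}{2\rho_l}\ge100\cdot2^l.$$

**Step L3 (coarse tests).** Let $H_\theta$ be the event that $|Z_{v_l(\theta)}-\mathbb E_\theta Z_{v_l(\theta)}|\le50\cdot2^l$ for all $l$. A perturbation $\xi\in[0,1/(2\sqrt k)]^d$ of the parameter has norm at most $1$, so it moves each of these means by at most $1$. We have $\sum_{l\ge1}18/(49\cdot2^l)^2<0.01$. Hence (7), (8), and Chebyshev's inequality give
$$P_{\theta+\xi}(H_\theta)\ge0.99,\qquad P_{\theta'+\xi}(H_\theta)\le0.01\quad(\theta'\in\mathcal C\setminus\{\theta\}).\tag{9}$$

**Step L4 (a bounded score for the perturbation).** Fix $\theta\in\mathcal C$. Put $\Lambda_\xi:=P_{\theta+\xi}/P_\theta$ and $\Phi(y):=1/(1+y)$. Define
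$$f_{\theta,\xi}(t):=\Phi'(\Lambda_\xi(t))+\mathbb E_\theta\big[\Phi(\Lambda_\xi)-\Lambda_\xi\Phi'(\Lambda_\xi)\big].$$
The first term lies in $[-1,0]$ and the second in $[0,1]$, so $|f_{\theta,\xi}|\le1$. For two perturbations $\xi\neq\xi'$ with ratios $\Lambda,\Lambda'$, direct calculation gives
$$\Gamma:=\mathbb E_{\theta+\xi}[f_{\theta,\xi}-f_{\theta,\xi'}]=\mathbb E_\theta\frac{(\Lambda-\Lambda')^2}{(1+\Lambda)(1+\Lambda')^2}.$$
Put $v:=\xi-\xi'$ and $Z:=Z_v-\mathbb E_\theta Z_v$. By (7), $\mathbb E_\theta[(\Lambda-\Lambda')Z]=\|v\|^2$. Cauchy–Schwarz then gives
$$\|v\|^4\le\Gamma\cdot\mathbb E_\theta\big[Z^2(1+\Lambda)(1+\Lambda')^2\big].\tag{10}$$

We bound the last expectation. Each likelihood ratio is a product over $i$ of factors that have mean $1$ and lie within $1/(2\sqrt k)$ of $1$. Expand $(1+\Lambda)(1+\Lambda')^2$ into eight terms $\Psi=\prod_i\Psi_i(t_i)$, where each $\Psi_i$ is a product of at most three such factors. Then
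$$\Psi_i\ge1/8,\qquad\Psi_i=1+O(k^{-1/2}),\qquad\mathbb E_\theta\Psi_i=1+O(1/k).$$
So $\mathbb E_\theta\Psi=O(1)$. Moreover, $\Psi P_\theta/\mathbb E_\theta\Psi$ is a product distribution whose factors have densities $1+O(k^{-1/2})$ relative to those of $P_\theta$.

Write $Z=\sum_iZ^{(i)}(t_i)$, with summands centered under $P_\theta$ and of variances $\varsigma_i^2$. Under the new distribution, $Z$ has variance $O(\sum_i\varsigma_i^2)$ and mean $O(k^{-1/2}\sum_i\varsigma_i)=O\big((\sum_i\varsigma_i^2)^{1/2}\big)$. By (7), $\mathbb E_\theta[Z^2\Psi]=O(\|v\|^2)$. Thus (10) yields $\Gamma\ge c_2\|\xi-\xi'\|^2$ for an absolute $c_2>0$.

**Step L5 (combining the scales).** Put $\delta:=\sqrt{16\varepsilon/c_2}$. By Step L1, there is a set $\Xi$ of at least $(10\delta)^{-d}$ perturbations at pairwise distances greater than $\delta$. For $s=(\theta,\xi)\in\mathcal C\times\Xi$, put
$$P_s:=P_{\theta+\xi},\qquad w_s:=\tfrac14+\tfrac12\mathbf 1_{H_\theta}+\tfrac18f_{\theta,\xi}.$$
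If $s'$ has a different $\theta$, then (9) gives $\langle P_s,w_s-w_{s'}\rangle\ge0.49-0.25\ge2\varepsilon$. If $s'\ne s$ has the same $\theta$, Step L4 gives $\langle P_s,w_s-w_{s'}\rangle\ge c_2\delta^2/8=2\varepsilon$. Finally, $|\mathcal C||\Xi|\ge(ck/\varepsilon)^{d/2}$. ∎

### B.2 Proof of Theorem 2

**Construction.** For each $Y\subseteq\{1,\dots,N\}$, define a game $G_Y$. The $k$ resolvers always earn $0$. There is also a player $j$, and a player without moves who earns $1-u_j$.

Chance deals each resolver an independent uniform private card $z_i\in\mathbb Z_m$. Player $j$ chooses Out, which ends the game with $u_j=1/2$, or In. After In, each resolver publicly announces $a_i\in\mathbb Z_m$, and resolver $1$ also announces a bit $y$. The depth limit comes here. Then $j$ chooses $s\in\{0,\dots,N\}$ and earns
$$u_j=\begin{cases}\big(y+w_s(z-a)\big)/2&\text{if }s\in Y,\\ y/2&\text{otherwise.}\end{cases}$$
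The subgame is the whole game.

**Blueprint quantities.** Player $j$ chooses Out, and $s=0$ after In. The announcements $a_i$ are uniform, and $y=0$. This is a Nash equilibrium, and we use its payoffs as reference values. The game above $F$, the ordinary leaf values, and the reference values do not depend on $Y$. Only the $2m^k\le2^{d+1}$ leaf sets of $j$ have $q\ne0$, and there $q$ is uniform.

**The updates.** In update $s\in\{1,\dots,N\}$, resolver $i$ draws $t_i$ from the $i$th factor of $P_s$ and announces $a_i=z_i-t_i$. Independently, resolver $1$ sets $y=1$ with probability $1-\langle P_s,w_s\rangle+2\varepsilon$, which lies in $[0,1]$.

The cards are uniform, so $z-a$ has law $P_s$ given the announcements. By Lemma 4, the best value of In is $1/2+\varepsilon$ if $s\in Y$, and at most $1/2$ otherwise. Since $j$ still plays Out, every $g_p$ is zero and no other player can gain by deviating. Hence
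$$\mathrm{Gap}(\sigma^1)=B_{\rm full}=\varepsilon\cdot\mathbf 1[s\in Y].$$

**Outcome.** Running a correct deterministic test on the $N$ updates recovers $Y$ from the stored string. The string therefore needs $N$ bits.

For a randomized test, take $Y$ uniform. Its $N$ membership bits are independent, and each can be predicted with probability at least $2/3$ from the string and randomness independent of $Y$. By Fano's inequality, the string carries at least $(1-h_2(1/3))N$ bits of information about $Y$, where $h_2$ is the binary entropy. Since $d\ge1$, decreasing $c$ absorbs this factor. ∎

## C Continual Resolving

An online solver resolves again after crossing a depth limit. Its overall strategy includes every resolve it would accept on any line of play. The sequential bound of Li and Huang sums over all these resolves. Passing promised values down the tree, as in Moravčík et al. (2017), gives a bound that sums along one line only.

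Arrange the accepted resolves in a finite tree, applied from the top down, whose first resolve starts at the root of $G$. The children of a resolve have disjoint subgames, and their entry sets are leaf sets of the parent. For a child, set $\mathrm{ref}_p(J):=U_J(r_J)$, the value used by its parent. Its masses $W_p$ and gains $g_p$ are measured against the profile in force just before it. Let $\rho_S$ be the probability of reaching its subgame $S$.

**Corollary 3 (Continual resolving).** *Suppose each resolve $S$ has tolerances $\alpha_S,\beta_S\ge0$ such that, for all $p$ and $\iota$,*
$$\overline{\mathrm{SBV}}_p(\iota)\le\mathrm{ref}_p(\iota)+\alpha_SW_p(\iota),\qquad g_p\ge-\beta_S\rho_S.$$
*Let $\alpha^*$ and $\beta^*$ be the largest sums of the respective tolerances along a branch. Then the final profile $\sigma^*$ satisfies $\mathrm{Gap}(\sigma^*)\le\mathrm{Gap}(\sigma^0)+\alpha^*+\beta^*$.*

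*Proof.* Let $\alpha_S^*$ be the largest sum along a branch starting at $S$. We show from the bottom up that $\mathrm{SBV}_p(\iota;\sigma^*)\le\mathrm{ref}_p(\iota)+\alpha_S^*W_p(\iota)$ at each entry set of $S$.

At a leaf set $J$ of $S$, the best-response value against $\sigma^*$ is at most $U_J(r_J)+(\alpha_S^*-\alpha_S)|r_J|$. If $J$ is an entry set of a child, this follows by induction, because its mass is $|r_J|$. Otherwise it follows from $V_J\le U_J$. The decomposition in Lemma 1 completes the induction. At the root, each best-response value therefore rises by at most $\alpha^*$.

Later resolves do not change $\rho_S$. So $\sum_S\beta_S\rho_S$ is the expected sum of the $\beta_S$ met during a play of $\sigma^*$, and it is at most $\beta^*$. Each payoff thus falls by at most $\beta^*$. ∎
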